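# The Iteration Complexity of Reliable Aggregation for Vector Regression Tasks in Crowdsourcing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Real-valued labels from a crowd are commonly aggregated by alternately estimating the true answers and the reliabilities of the workers. The aim is to approach an oracle that knows every reliability. We determine how close any algorithm can come in a given number of iterations. Suppose that each task goes to $l$ workers on a random regular graph, and that no worker holds more than a $1/K$ share of a task's expected total precision. For symmetric log-concave noise, the best worst-case ratio of squared error to that of the oracle after $k$ iterations is $\max\{1,u/K^3,(u/K)^{1/3}\}$, where $u=l^{4^{1-k}}$. This holds up to powers of $\log u$ when $K$ is at least of order $\log u$. Thus each iteration takes the fourth root of the effective size of the crowd, and $\log_4(\log l/\log K)\pm O(1)$ iterations are necessary and sufficient for a constant ratio. Our algorithm does not know the distribution of the workers, while the lower bound covers algorithms that do. Without symmetry, and in particular for Dirichlet crowds, the same order of iterations suffices.

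**Keywords:** Crowdsourcing · Vector regression · Message passing · Lower bound

## 1 Introduction

Crowdsourcing supplies many real-valued labels, such as ratings, bounding boxes and joint positions. Workers differ widely in precision, so a plain average can be far less accurate than one weighted by inverse variances. The variances are unknown, and a worker who answers only a few tasks must be judged against answers that are themselves uncertain.

The usual remedy is to iterate. Kim, Lee and Jung [7] proposed a particularly simple scheme for vector regression. Each task sends out a weighted average of its responses, and each worker returns the reciprocal of her mean squared residual. They compare the limit of infinitely many iterations with an oracle, and they observe that few iterations are needed in experiments. Elsewhere, a single reweighting step has been found to work well [8,11,14]. It is therefore natural to ask whether repeated iteration is necessary at all, and how much each iteration can gain.

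In this paper, we answer both questions on random regular assignments. We find the optimal error for every number of iterations, up to logarithmic factors. When a polylogarithmic number of experts per task carries the precision, the optimal loss against the oracle after $1,2,3,\dots$ iterations is about
$$l,\quad l^{1/4},\quad l^{1/16},\ \dots$$
No fixed number of iterations suffices, even for belief propagation with the true prior. On the other hand, adding one projection to the scheme of [7] reaches the oracle, up to a constant, in $\log_4\log l+O(1)$ iterations. This needs only six tasks per worker and no bound on the range of the variances. Table 1 compares the guarantees.

**Table 1.** Guarantees for aggregating real-valued responses in $k$ iterations

| Source | Noise | Needs the prior | Matching bounds |
|---|---|---|---|
| Ok et al. [12] | Gaussian, two close variances, many tasks per worker | Yes | $k\to\infty$ |
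| Kim et al. [7] | Dirichlet | No | Upper bound only, $k\to\infty$ |
| Liang and Yuan [9], Compton and Valiant [3] | Gaussian, any variances | No | $k=1$ |
| This paper | Symmetric log-concave, any variances | No | Every $k$ |

**Related Work.** Message passing on random regular assignments was introduced for binary tasks in [6]. For Gaussian regression with a known finite set of variances, [12] shows that belief propagation approaches the oracle as the workload and the number of iterations grow. The constants there depend on the range of the variances.

An algorithm with one iteration sees a single task, so it solves heteroskedastic mean estimation [2]. With $K$ unit-variance samples among $l$, the optimal error is $\max\{(l/K^4)^{1/2},(l/K^4)^{1/6}\}$ up to logarithms [3,9]. These rates are the first level of our hierarchy. For isotropic Gaussian noise in two or more dimensions, [3] nearly attains the oracle from a single task. Our lower bound accordingly uses scalar tasks, or vector tasks whose coordinates differ in noise level.

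We borrow several ideas. Our reflection test follows Compton and Valiant [4], and our decay test is a simple relative of multiscale tests of monotonicity [5]. Hiding one precise group inside a noisy one is the mechanism of [2,9]. Lower bounds by inference on a local tree appear in [1,13]. The new ingredients are a proof that nested groups stay hidden across iterations and an algorithm that uncovers them at the same speed.

## 2 Preliminaries

There are $m$ tasks with arbitrary true answers $\boldsymbol t_i\in\mathbb R^D$. The assignment $G$ is a uniformly random bipartite graph in which every task has $l\ge2$ workers and every worker has $r$ tasks. We write $\partial i$ and $\partial j$ for neighborhoods.

**Crowds.** Workers have i.i.d. types, independent of $G$. The type of worker $j$ includes positive scales $\sigma_{j1},\dots,\sigma_{jD}$, and we put $\sigma_j^2=\sum_d\sigma_{jd}^2$. Her response is $\boldsymbol A_{ij}=\boldsymbol t_i+\boldsymbol\xi_{ij}$. Given $G$ and the types, the noise vectors are independent, and the law of $\boldsymbol\xi_{ij}$ is determined by $\boldsymbol t_i$ and the type of $j$. Its $d$-th coordinate has mean zero, a log-concave density, and standard deviation in $[\sigma_{jd}/B,\sigma_{jd}]$, where $B\ge1$ is fixed.

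A crowd is *symmetric* if these densities are even. For example, each worker may be Gaussian with her own nonsingular covariance matrix.

By a *Dirichlet crowd* (cf. [7]) we mean responses $\mathrm{Dir}(w_j\boldsymbol t_i)$ on the $D$-simplex, where all entries of the truths are at least some $\tau>0$ and $w_j\ge1/\tau$. It fits our model with $\sigma_{jd}^{2}=1/(4(w_j+1))$ and $B=\tau^{-1/2}$.

**Oracle.** The oracle averages with weights $\sigma_j^{-2}$. Given the types, its mean squared error lies between $1/(B^2W)$ and $1/W$, where $W=\sum_{j\in\partial i}\sigma_j^{-2}$. Our benchmark is
$$\mathrm E_{\mathcal{OC}}=\frac1{\mathbb EW}=\frac1{l\,\mathbb E\sigma_j^{-2}}.$$
A crowd is *$K$-spread* if $\sigma_j^{-2}\le \mathbb EW/K<\infty$ almost surely. Then $K\le l$ and $\operatorname{Var}W\le(\mathbb EW)^2/K$, so $\mathrm E_{\mathcal{OC}}$ is the typical error of the oracle. A spammer/hammer crowd with $K$ hammers per task on average is $K$-spread.

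**Iterations.** A *$k$-iteration algorithm* estimates $\boldsymbol t_i$ by a possibly randomized function of $G$ and of the responses to tasks within distance $2(k-1)$ of $i$. This covers every message-passing scheme with $k$ rounds of task updates, whatever its messages contain. Majority voting has $k=1$, and one reweighting step has $k=2$.

Fix $\delta\in(0,1/2]$. An algorithm has *ratio $\rho$* on a crowd if
$$\limsup_{m\to\infty}\ \sup_{\boldsymbol t}\ \frac1m\sum_{i}\mathbb P\big(\|\hat{\boldsymbol t}_i-\boldsymbol t_i\|_2^2>\rho\,\mathrm E_{\mathcal{OC}}\big)\le\delta .$$
Throughout, $c$, $C$, $K_0$ and the constants in $\lesssim$ are positive and depend only on $r,D,B,\delta$. They never depend on $l,k,K$ or the crowd.

## 3 Inference Algorithm

The algorithm treats each coordinate separately, so we describe it for scalar responses. Let $\gamma=\delta/D$.

### 3.1 Task Message

A task update takes a set $J$ of workers with responses $A_j$ and weights $y_j>0$. As in [7], it first computes
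$$\bar x=\sum_{j\in J}y_jA_j\Big/\sum_{j\in J}y_j .$$

For $s=|J|$ and for each power of two $s<|J|$, the *shortlist* of size $s$ consists of the $s$ workers of largest weight. Ties are broken by index. Let $\nu_s(I)$ count their responses in the interval $I$, and put $z_s=2+\sqrt{\log(60s^3/\gamma)}$. A point $\theta$ *passes* if it satisfies the chosen test for every shortlist.

- **Reflection test** (for symmetric crowds). For every interval $I$,
$$\big|\sqrt{\nu_s(I)}-\sqrt{\nu_s(2\theta-I)}\big|\le2z_s .$$
- **Decay test** (for general crowds). For all compact intervals $I,I'$ of equal length with $I'$ lying between $\theta$ and $I$,
$$\sqrt{\nu_s(I)}\le3\sqrt{\nu_s(I')}+4z_s .$$

The update returns the point nearest to $\bar x$ in the closure of the passing set. If that set is empty, it returns $\bar x$.

This takes time polynomial in $l$. The outcome of the reflection test changes only at midpoints of pairs of responses. For the decay test the passing set is an interval, whose ends are found by giving $I$ endpoints at responses and sliding $I'$.

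> **Algorithm 1.** Projected message passing with $k$ iterations
>
> 1. Set $y_{j\to i}=1$ on every edge.
> 2. Repeat $k-1$ times: compute every $x_{i\to j}$ by the task update on $\partial i\setminus j$, then every $y_{j\to i}$ by (1).
> 3. Return $\hat t_i$, the task update on $\partial i$.

### 3.2 Worker Message

The worker message is that of [7]:
$$y_{j\to i}=\Big(\frac1{r-1}\sum_{i'\in\partial j\setminus i}(A_{i'j}-x_{i'\to j})^2\Big)^{-1}.\tag{1}$$
It exposes workers who are noisier than the current consensus. The projection then searches the remaining workers for a more precise group.

## 4 Performance Analysis

### 4.1 Error Bound

**Theorem 1.** *Let $r\ge6$, $k\ge1$ and $1\le K\le l$. Put*
$$u=l^{4^{1-k}},\qquad \Lambda=1+\log u,\qquad \Psi=\max\{1,\ u/K^3,\ (u/K)^{1/3}\}.$$

*(a) If $K\ge C\Lambda$, then Algorithm 1 with the reflection test has ratio $C\Lambda^4\Psi$ on every symmetric $K$-spread crowd. If $K\ge Cu\Lambda$, it has ratio $C$.*

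*(b) There is a $K$-spread Gaussian crowd on which no $k$-iteration algorithm has ratio $c\Lambda^{-16}\Psi$, even if it knows the distribution of the workers. This part holds for every $r\ge2$.*

In other words, $k$ iterations with $l$ workers per task lose as much against the oracle as one iteration with $u$ workers.

**Proof Sketch.** Suppose that about $n$ workers per task are more precise than the current consensus. The worker messages shortlist them. Their average confines the truth to a window that holds about $\sqrt n$ background responses. This count fluctuates by $n^{1/4}$, so any larger group of more precise workers is detected.

For the lower bound, we nest groups of sizes about $l,l^{1/4},l^{1/16},\dots$, each hidden in the fluctuations of the previous one. An induction on the tree shows that the exact posterior stays flat near the truth, so only one group is removed per iteration. Complete proofs are in Appendices A and B.

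**Corollary 1.** *Let $r\ge6$, $K_0\le K\le l$ and $\kappa=\log_4(\log l/\log K)$. Consider symmetric $K$-spread crowds.*

1. *If $k\ge\kappa+\frac32$, then Algorithm 1 has ratio $C$.*
2. *If $k\le\kappa+\frac12$, then no $k$-iteration algorithm has ratio $c\,K^{4^{\kappa+1-k}/7}$ on all of them.*
3. *Let $K=l^\alpha$, where $\alpha\in(0,1)$ is fixed and is not a power of $1/4$. Then the least $k$ giving a bounded ratio as $l\to\infty$ is exactly $2+\lfloor\log_4(1/\alpha)\rfloor$.*

*Proof.* We have $u=K^{4^{\kappa+1-k}}$. In case 1, $u\le\sqrt K$, so $K\ge Cu\Lambda$. In case 2, $u\ge K^2$, so $\Psi\ge u^{1/6}$. In case 3, $u/K$ is a negative power of $l$ from the stated $k$ onward, and a positive power before it. ∎

### 4.2 Asymmetric Noise and the Role of the Projection

Symmetry affects the number of iterations by at most a constant factor.

**Theorem 2.** *(a) Let $r\ge6$, $K_0\le K\le l$ and $k\ge7\kappa+7$. Then Algorithm 1 with the decay test has ratio $C$ on every $K$-spread crowd.*

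*(b) For $D=1$, Theorem 1(b) also holds with a Dirichlet crowd with $\tau=1/4$.*

For fixed $K\ge K_0$, such Dirichlet crowds therefore need $\Theta(\log\log l)$ iterations. Weighted averaging alone is much slower.

**Proposition 1.** *Let $D=1$, $l\ge5$ and $k\le l/(4\log(lr))$. Without the projection, Algorithm 1 has no finite ratio valid for all $(l/2)$-spread Gaussian crowds.*

Theorem 2(a) is proved in Appendix A. The other two statements are proved in Appendix C.

## 5 Conclusion

On random regular assignments, repeated iteration is necessary for regression, and doubly logarithmically many iterations are enough. For symmetric noise we determined the optimal error at every iteration, up to logarithmic factors.

Our guarantees concern all but a $\delta$ fraction of the tasks, and the constants are not optimized. The upper bounds for $r\le5$ and the exact exponents for asymmetric noise remain open.

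## Appendix A: Upper Bounds

For fixed $l,r,k$, the ball of radius $2k-1$ around a task is a tree with probability tending to one as $m\to\infty$. We condition on such a graph. We fix one coordinate and write $\sigma_j$ for its scale. A failure probability of $\gamma$ per coordinate suffices, by a union bound.

We use the following facts [10, Sect. 5]. If $\xi$ has mean zero, standard deviation $s$ and log-concave density $f$, then
$$f\le1/s,\qquad f(0)\ge1/(8s),\qquad (\mathbb E|\xi|^p)^{1/p}\le2ps\quad(p=1,2,\dots).\tag{2}$$
We also use a consequence of Chebyshev's inequality:

(∗) A sum of independent $[0,1]$-valued variables with total mean $a$ is at least $a/2$, except with probability at most $4/a$.

Define
$$N(x)=l\,\mathbb E\min\{1,x^2/\sigma_j^2\}.$$
This function is continuous, rises from $0$ towards $l$, and is strictly increasing while below $l$. For $n<l$, let $h(n)$ solve $N(h(n))=n$. For $n\ge l$, put $h(n)=\infty$. A coordinate's scale is at most the total scale, so a $K$-spread crowd satisfies
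$$N(h_*)\ge K,\qquad\text{where } h_*=\sqrt{K\,\mathrm E_{\mathcal{OC}}}.\tag{3}$$

Consider one task update, so that $|J|\in\{l-1,l\}$. Translate its truth to $0$, and let $\Delta$ be its absolute error. For $j\in J$, let $v_j\in\mathbb R^{r-1}$ be the noise of $j$ on her other tasks. Let $e_j\in\mathbb R^{r-1}$ hold the errors of the *incoming* messages from those tasks. Up to a common factor, $y_j=\|v_j-e_j\|^{-2}$.

On a tree, the branches of different workers are independent. The entries of $e_j$ are independent of each other, and of the type and noise of $j$.

We say that the inputs have *level $n$* if each incoming error is at most $h(n)$ in absolute value with probability at least $1/2$. Every iteration, including the first, has level $n$ for all $n\ge l$.

Let $\mu_s$ be the sum of the noise laws of the workers in shortlist $s$, given the types and weights.

**Lemma 1.** *With probability at least $1-\gamma/10$, we have $|\sqrt{\nu_s(I)}-\sqrt{\mu_s(I)}|\le z_s$ for all shortlists and all intervals. On this event, called $\mathcal E$, the truth passes, and hence $\Delta\le2|\bar x|$.*

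*Proof.* Given the types and weights, the shortlists are fixed and the responses are independent. Cut the line into $s$ cells of $\mu_s$-mass one, and let $I$ be a union of consecutive cells. Chernoff's bound and the inequality $a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$ give
$$\mathbb P\big(|\sqrt{\nu_s(I)}-\sqrt{\mu_s(I)}|>z_s-2\big)\le\gamma/(30s^3).$$
There are at most $s^2$ such unions, and $\sum_s1/s\le3$. Every interval is sandwiched between two such unions, the smaller possibly empty, whose masses are within $2$ of its own. This proves the first claim.

For a symmetric crowd, $\mu_s(I)=\mu_s(-I)$, so $0$ passes the reflection test. In general, if $x'$ lies between $0$ and $x$, then log-concavity and (2) give $f(x')\ge\min\{f(0),f(x)\}\ge f(x)/8$. Thus $\mu_s(I)\le8\mu_s(I')$, and $0$ passes the decay test. ∎

**Lemma 2.** *There are constants $n_0\ge3$ and $C_1$ with the following property. Suppose that each incoming error is at most $h<\infty$ in absolute value with probability at least $1/2$, and that $N(h)\ge n_0$. Then, with probability at least $1-\gamma/2$, the event $\mathcal E$ holds and $\Delta\le C_1h/\sqrt{N(h)}$.*

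*Proof.* Condition on the types and on all $e_j$. Put $\omega_j=1/(\sigma_j^2+\|e_j\|^2)$ and $\Omega=\sum_j\omega_j$. Since $r-1\ge5$, (2) gives
$$\mathbb P(\|v_j-e_j\|\le x)\le(2Bx/\sigma_j)^5.\tag{4}$$
Hence $\mathbb Ey_j^{9/4}\lesssim\sigma_j^{-9/2}$, and in particular $\mathbb Ey_j^2\lesssim\sigma_j^{-4}$. Hölder's inequality and the 36th moment in (2) also give
$$\mathbb Ey_j^2\le16\|e_j\|^{-4}+C\sigma_j^{-4}\,\mathbb P(\|v_j\|\ge\|e_j\|/2)^{1/9}\lesssim\|e_j\|^{-4}.$$
So $\mathbb Ey_j^2\lesssim\omega_j^2$. The responses are centered and independent of the weights. Therefore
$$\mathbb E\Big(\sum_jy_jA_j\Big)^2\lesssim\sum_j\omega_j^2\sigma_j^2\le\Omega .$$

Next, $\mathbb E[1/y_j]\le r/\omega_j$, so $\mathbb P(y_j<\eta\omega_j)\le r\eta$ for all $\eta>0$. Apply Markov's inequality to $\sum_j\omega_j\mathbf 1\{y_j<\eta\omega_j\}$. It shows that $\sum_jy_j\ge\eta\Omega/2$ with probability at least $1-2r\eta$. Taking $\eta$ small, we obtain $\bar x^2\lesssim1/\Omega$ with probability at least $1-\gamma/5$.

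Now remove the conditioning. We have
$$rh^2\Omega\ge\sum_j\min\{1,h^2/\sigma_j^2\}\,\mathbf 1\{\|e_j\|_\infty\le h\},$$
and the right side has mean at least $2^{-r}N(h)$. If $n_0$ is large, (∗) gives $h^2\Omega\gtrsim N(h)$ with probability at least $1-\gamma/5$. Lemma 1 completes the proof. ∎

**Lemma 3.** *Suppose that the inputs have level $n\ge n_0$. Put $\lambda=\log n$ and fix $\varepsilon>0$. With probability at least $1-\gamma$, we have $N(\varepsilon\Delta)\lesssim T+\varepsilon^2$, where*
$$T=\begin{cases}\max\{1,\varepsilon\}\big(\sqrt\varepsilon\,n^{1/4}\lambda^{3/4}+\lambda\big)&\text{for the reflection test,}\\ \varepsilon n+\lambda&\text{for the decay test.}\end{cases}$$

*Proof.* Let $h=h(n)$. Call $j$ *visible* if $\|v_j-e_j\|\le2\sqrt r\,h$. If $h=\infty$, everyone is visible. Given her type, a worker with $\sigma_j\le h$ is visible with probability at least $2^{-r}$. This follows from Markov's inequality on the event $\|e_j\|_\infty\le h$.

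By (4), the expected number of visible workers is $\lesssim n$. They are the workers of largest weight. So with probability at least $1-\gamma/4$, some shortlist $S$ of size $s\lesssim n$ contains them all. We work on this event and on $\mathcal E$. Write $\mu=\mu_s$, $z=z_s\lesssim\sqrt\lambda$ and $M(L)=|\{j\in S:\sigma_j\le L\}|$.

We claim that, for $x=\varepsilon\Delta$,
$$\sum_{j\in S}\min\{1,x^2/\sigma_j^2\}=\int_x^\infty M(L)\frac{2x^2}{L^3}\,dL\le C_2T.\tag{5}$$
By continuity and a change of sign, we may assume that the point $\Delta>0$ itself passes.

*Reflection test.* For every interval $I$, with $I'=2\Delta-I$, we have $|\sqrt{\mu(I)}-\sqrt{\mu(I')}|\le4z$. Hence
$$\mu(I)-\mu(I')\lesssim z\sqrt{\mu(I')}+z^2.\tag{6}$$
Taking $I=(-\infty,\Delta)$ gives $b:=\mu[-\Delta,\Delta]\lesssim\sqrt{n\lambda}$. The density of $\mu$ is even and unimodal, so it is at most $b/(2\Delta)$ on $[\Delta,\infty)$.

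If $L\le\Delta/2$, take $I=[-2L,2L]$. Every worker contributes a nonnegative amount to the left side of (6). By Chebyshev's inequality, a worker with $\sigma_j\le L$ contributes at least $1/2$.

If $L>\Delta/2$, take $I=[\Delta-8L,\Delta]$. A worker with noise $\xi$ contributes
$$\mathbb P(|\xi|\le\Delta)-\mathbb P(|\xi-8L|\le\Delta)\ge0 .$$
When $\sigma_j\le L$, the first term is at least $\frac{\Delta}{2L}\mathbb P(|\xi|\le2L)\ge\frac{3\Delta}{8L}$. The second is at most $\frac{\Delta}{6L}$, because the density is at most $1/(12L)$ beyond $6L$. So she contributes at least $\Delta/(5L)$.

In both cases $I'\subset[\Delta,\infty)$ and $\mu(I')\le4bL/\Delta$. Thus (6) gives, for all $L$,
$$M(L)\lesssim\max\{1,L/\Delta\}\big(z\sqrt{bL/\Delta}+z^2\big).$$
For $L\ge x$ we have $\max\{1,L/\Delta\}\le\max\{1,\varepsilon\}L/x$. The integral in (5) is therefore $\lesssim\max\{1,\varepsilon\}(z\sqrt{b\varepsilon}+z^2)\lesssim T$.

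*Decay test.* Let $L\le\Delta/8$ and $I=[-2L,2L]$. The interval $[2L,\Delta]$ contains at least $\Delta/(16L)$ translates of $I$ with disjoint interiors. One of them, $I'$, has $\mu(I')\le16sL/\Delta$. The test gives $\sqrt{\mu(I)}\le3\sqrt{\mu(I')}+8z$, and $\mu(I)\ge\frac34M(L)$. Hence
$$M(L)\lesssim sL/\Delta+z^2.$$
This bound is trivial for $L>\Delta/8$. Integrating it proves (5).

*From the shortlist to the crowd.* Enlarge $C_2$ so that $C_2T\ge4/\gamma$. Let
$$N_1(x)=l\,\mathbb E\big[\min\{1,x^2/\sigma_j^2\};\ \sigma_j\le h\big].$$
Suppose that $N_1(x_0)=2^{r+3}C_2T$ for some deterministic $x_0$. The sum of $\min\{1,x_0^2/\sigma_j^2\}$ over visible workers then has mean at least $4C_2T$. By (∗), it exceeds $C_2T$ with probability at least $1-\gamma/4$. In that case (5) forces $\varepsilon\Delta<x_0$, so $N_1(\varepsilon\Delta)\lesssim T$. If no such $x_0$ exists, the same bound is automatic.

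Finally, $N-N_1$ vanishes if $h=\infty$. Otherwise, on the event of Lemma 2,
$$(N-N_1)(\varepsilon\Delta)\le(\varepsilon\Delta/h)^2n\le C_1^2\varepsilon^2 .$$
The failure probabilities sum to at most $\gamma$. ∎

Both theorems use the following observation.

(∗∗) If $K\ge n_0$ and the inputs have level $n<K$, then $\Delta^2\le C_1^2\,\mathrm E_{\mathcal{OC}}$ with probability at least $1-\gamma$.

Indeed, (3) gives $h(n)<h_*$, so Lemma 2 applies with $h=h_*$.

**Proof of Theorem 1(a).** By Lemma 3 with $\varepsilon=1$, level $n\ge n_0$ at one iteration gives level $C_3n^{1/4}(\log n)^{3/4}$ at the next.

Write $u_p$ and $\Lambda_p$ for the values of $u$ and $\Lambda$ at $k=p$. We show by induction that iteration $p$ has level $C_4u_p\Lambda_p$, for a large constant $C_4$. This is automatic for $p=1$. Since $\log(C_4u_p\Lambda_p)\le(2+\log C_4)\Lambda_p$ and $\Lambda_p\le4\Lambda_{p+1}$, the step holds as soon as
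$$4C_3C_4^{1/4}(2+\log C_4)^{3/4}\le C_4 .$$

So the last iteration has level $n=C_4u\Lambda$, and $\lambda=\log n\lesssim\Lambda$. If $K>n$, then (∗∗) gives a constant ratio.

Otherwise, let $c_1\le1$ be a small constant, and put
$$X=\frac{c_1K}{n^{1/4}\lambda^{3/4}},\qquad\varepsilon=\min\{X^2,X^{2/3}\}.$$
Then $\max\{1,\varepsilon\}\sqrt\varepsilon=X$. Since $\lambda\le n^{1/4}\lambda^{3/4}$, it follows that $T\le2c_1K+\lambda$. Since $K\le n$, we also have $\varepsilon^2\le X^{4/3}\le c_1K$.

For small $c_1$ and $K\ge C\Lambda$, Lemma 3 gives $N(\varepsilon\Delta)<K$ with probability at least $1-\gamma$. By (3), $\varepsilon\Delta<h_*$. Therefore
$$\frac{\Delta^2}{\mathrm E_{\mathcal{OC}}}\le\frac K{\varepsilon^2}\lesssim\max\Big\{\frac{n\lambda^3}{K^3},\ \Big(\frac nK\Big)^{1/3}\lambda\Big\}\lesssim\Lambda^4\Psi .\qquad∎$$

**Proof of Theorem 2(a).** Suppose that an iteration has level $n\ge n_0$. Put $n'=C_5n^{2/3}$, where $C_5\ge\max\{n_0,C_1^2\}$ is large. We claim that the level is $n'$ two iterations later. We may assume that $n'<l$.

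By Lemma 3 with $\varepsilon=n^{-1/3}$, each output of the current iteration has error at most $h'=n^{1/3}h(n')$ with probability at least $1/2$. Moreover $N(h')\ge n'$. By Lemma 2, each output of the next iteration has error at most $C_1h'/\sqrt{n'}\le h(n')$ with probability at least $1/2$. This proves the claim.

By induction, every iteration from the $(2p+1)$-st onward has level $C_5^3\,l^{(2/3)^p}$. For $p=\lceil3.42(\kappa+\frac12)\rceil$, this is at most $C_5^3\sqrt K$, which is below $K$ when $K_0$ is large. Since $2p+1\le7\kappa+7$, (∗∗) applies. ∎

## Appendix B: Proof of Theorem 1(b)

First let $D=1$, and give the truths independent $\mathcal N(0,1)$ priors. It suffices to show that, at a task with a tree neighborhood, the squared error exceeds $c\Lambda^{-16}\Psi\,\mathrm E_{\mathcal{OC}}$ with probability at least $3/4$. Averaging then yields a bad vector of truths.

Let $\lambda=\log u$, and let $\lambda_*$ be a large constant. If $\lambda<\lambda_*$ or $K>u/\lambda^{12}$, then $\Psi\lesssim\Lambda^{12}$. In this case take identical workers of variance one. Here $\mathrm E_{\mathcal{OC}}=1/l$, and the posterior is Gaussian with variance $1/(l+1)$, which proves the claim. From now on, assume that $\lambda\ge\lambda_*$ and $K\le u/\lambda^{12}$.

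### B.1 The Crowd

For $0\le a<k$, define
$$\lambda_a=4^{-a}\log l,\qquad n_a=e^{\lambda_a}/\lambda_a^4,\qquad R_a=\frac{L_a}{\lambda_a\sqrt{n_a}},$$
where $L_0=1$ and $L_{a+1}=R_a/\lambda_a$ for $a\le k-2$. Note that $\lambda_{k-1}=\lambda$. For the last group, put
$$n_k=K\lambda^2,\qquad X=\frac{n_k^2\lambda^3}{\sqrt{n_{k-1}}},\qquad\zeta=\min\{X,X^{1/3}\},\qquad L_k=\zeta R_{k-1}.$$
A worker belongs to group $g\in\{0,\dots,k\}$ with probability $n_g/l$, and then has noise $\mathcal N(0,L_g^2)$. The remaining workers form group $-1$, with $L_{-1}=l$.

Let $\beta_a=n_{a+1}L_a/(n_aL_{a+1})$ and $\vartheta_a=\min\{1,R_a/L_k\}$. For all $0\le a<k$,
$$\lambda_a^2\le n_{a+1}\le\frac{n_a}2,\qquad L_{a+1}\le\frac{L_a}2,\qquad\beta_a\le\lambda_a^{-2},\qquad\beta_an_{a+1}\vartheta_a^2\le\lambda_a^{-2}.\tag{7}$$

For $a\le k-2$, this follows from
$$L_{a+1}=L_ae^{-\lambda_a/2},\qquad \beta_a=256e^{-\lambda_a/4},\qquad \beta_an_{a+1}=256^2\lambda_a^{-4}.$$

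For $a=k-1$, we have $n_k\le n_a/\lambda^6$ and $L_k/L_a\le(n_k/n_a)^{2/3}$. Also $\beta_a=X/(\zeta n_k\lambda^2)$. If $X\le1$, then $\beta_a=1/(n_k\lambda^2)$. If $X>1$, then $\beta_a=(n_k/n_a)^{1/3}$ and $\vartheta_a=X^{-1/3}$. In both cases (7) follows.

Group $k$ is the most precise, and $1/\mathrm E_{\mathcal{OC}}\ge n_k/L_k^2$. So the crowd is $K$-spread, and
$$\frac{R_{k-1}^2}{\mathrm E_{\mathcal{OC}}}\ge\frac{n_k}{\zeta^2}=\max\Big\{\frac u{K^3\lambda^{16}},\ \frac{(u/K)^{1/3}}{\lambda^4}\Big\}\ge\frac\Psi{\lambda^{16}}.\tag{8}$$

### B.2 The Posterior Stays Flat

Root the tree at the task to be estimated. A task at distance $2(k-1-a)$ from the root has *height* $a$. For each child worker $j$ of a task of height $a$, we reveal the label $\min\{g_j,a\}$, where $g_j$ is her group. This can only help the algorithm. Call $j$ *unresolved* if $g_j\ge a$.

Let $\pi_i$ be the posterior density of $t_i$ given the labels and responses of all workers below $i$ in the tree. Write $\varphi_g$ for the $\mathcal N(0,L_g^2)$ density. At height $a$, Bayes' rule gives
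$$\pi_i(\theta)\propto e^{-\theta^2/2}\prod_{j:\,g_j<a}\varphi_{g_j}(A_{ij}-\theta)\prod_{j:\,g_j\ge a}\ \sum_{g\ge a}n_g\,\ell_j(g)\,\varphi_g(A_{ij}-\theta).\tag{9}$$
The products run over the child workers of $i$. Here
$$\ell_j(g)=\prod_{i'}(\pi_{i'}*\varphi_g)(A_{i'j}),$$
where $i'$ runs over the child tasks of $j$. At height $0$ this product is empty.

Call a task $i$ of height $a$ *flat* if $\log\pi_i$ oscillates by at most $1$ on $[t_i-R_a,t_i+R_a]$.

**Lemma 4.** *A task of height $a$ is flat with probability at least $1-1/n_a$.*

*Proof.* We use induction on $a$. All constants are independent of $a$ and of $\lambda_*$.

*Step 1: group sizes.* By Chernoff's bound and (7), the following holds except with probability $\lesssim e^{-\lambda_a^2/3}$. Task $i$ has at most $2n_g$ child workers in each group $0\le g\le a$. It has at most $4n_{a+1}$ in all higher groups together.

*Step 2: other tasks cannot certify a precise worker.* We show that, except with probability $4r/n_a^3$,
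$$\ell_j(g)\le5^{r-1}\ell_j(a)\qquad\text{for all unresolved }j\text{ and all }g>a.\tag{10}$$
This is trivial for $a=0$.

For $a\ge1$, consider an unresolved $j$ and a child task $i'$. Flatness of $i'$ is independent of $g_j$. By induction and a Gaussian tail bound, except with probability $2/n_{a-1}$, the task $i'$ is flat and $|\xi_{i'j}|\le(\lambda_{a-1}-1)L_a$. The expected number of such pairs is at most $2rn_a$, and $n_{a-1}\ge n_a^4$. So both properties hold for all pairs, except with the stated probability.

Since $R_{a-1}=\lambda_{a-1}L_a$, the density $\pi_{i'}$ then varies by a factor of at most $e$ on $I=[A_{i'j}-L_a,A_{i'j}+L_a]$. Hence
$$(\pi_{i'}*\varphi_a)(A_{i'j})\ge0.68\min_I\pi_{i'}\ge\tfrac14\max_I\pi_{i'}.$$
For $|x|\ge L_a$ and $g>a$, we have $\varphi_g(x)\le\varphi_a(x)$. Therefore
$$(\pi_{i'}*\varphi_g)(A_{i'j})\le\max_I\pi_{i'}+(\pi_{i'}*\varphi_a)(A_{i'j})\le5(\pi_{i'}*\varphi_a)(A_{i'j}),$$
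which proves (10).

Now condition on the groups of the child workers of $i$ and on all $\ell_j$, and assume that Steps 1 and 2 succeed. The variables $t_i$ and $\xi_j:=\xi_{ij}$ remain independent Gaussians. Factoring out the term $g=a$ in (9) gives
$$\log\frac{\pi_i(t_i+v)}{\pi_i(t_i)}=vZ-\frac{v^2Q}2+\sum_{j:\,g_j\ge a}\big[f_j(\xi_j-v)-f_j(\xi_j)\big],\tag{11}$$
where
$$Z=-t_i+\sum_j\frac{\xi_j}{L^2_{\min\{g_j,a\}}},\qquad Q=1+\sum_j\frac1{L^2_{\min\{g_j,a\}}},$$
$$f_j=\log(1+\psi_j),\qquad \psi_j=\sum_{g>a}\frac{n_g\ell_j(g)\varphi_g}{n_a\ell_j(a)\varphi_a}.$$

*Step 3: the quadratic part.* For $0\le g<a$, we have
$$n_g/L_g^2=\lambda_g^{-4}L_{g+1}^{-2}\le\tfrac12\,n_{g+1}/L_{g+1}^2 .$$
Group $-1$ contributes at most $1$ to $Q$. Hence $Q\lesssim n_a/L_a^2$, that is, $R_a^2Q\lesssim\lambda_a^{-2}$.

The variable $Z$ is a centered Gaussian with variance at most $Q$. So, except with probability $2e^{-c\lambda_a^2}$, the first two terms of (11) total at most $1/4$ in absolute value for all $|v|\le R_a$.

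*Step 4: the hidden groups.* Write $\beta=\beta_a$, $\vartheta=\vartheta_a$ and $p=n_{a+1}/n_a$. By (7) and (10), the $g$-th term of $\psi_j$ is a centered Gaussian bump. Its height is $\lesssim\beta_a\cdots\beta_{g-1}$, and its width is between $L_g$ and $2L_g$. Summing over $g$ shows that $\psi_j$, and hence the even function $f_j$, satisfies
$$\|f_j\|_\infty+\|f_j'\|_1\lesssim\beta,\qquad\|f_j'\|_\infty\lesssim\frac\beta{L_k},\qquad\|f_j''\|_\infty\lesssim\frac\beta{L_k^2},\qquad\|f_j\|_1\lesssim pL_a .$$

Fix $|v|\le R_a$, and put $Y_j(x)=f_j(x-v)-f_j(x)$. Since $\beta\le pL_a/L_k$, these bounds give
$$\|Y_j\|_\infty\lesssim\beta\vartheta,\qquad\|Y_j\|_1\lesssim pL_a\vartheta .$$
Moreover $\mathbb EY_j(\xi_j)=F_j(v)-F_j(0)$, where $F_j=f_j*\varphi_{g_j}$ is even, so that $F_j'(0)=0$. There are two cases.

- If $g_j=a$, then $\|F_j''\|_\infty\le\|f_j\|_1\|\varphi_a''\|_\infty\lesssim p/L_a^2$. Hence $|\mathbb EY_j|\lesssim1/(\lambda_a^2n_a)$. Also $\mathbb EY_j^2\le\|Y_j\|_\infty\|Y_j\|_1/L_a\lesssim\beta p\vartheta^2$.
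- If $g_j>a$, then $|\mathbb EY_j|\lesssim\min\{\beta,\beta R_a^2/L_k^2\}=\beta\vartheta^2$. Also $\mathbb EY_j^2\lesssim\beta\vartheta^2$.

By Step 1 and (7), the sum in (11) has mean and variance $O(\lambda_a^{-2})$. Its terms are independent and bounded by $O(\lambda_a^{-2})$. By Bernstein's inequality, it exceeds $1/8$ in absolute value with probability at most $2e^{-c\lambda_a^2}$.

As a function of $v$, the sum has Lipschitz constant $\lesssim n_a/L_k$. Since every $\beta_g\le1$, we have $R_a/L_k\le L_a/L_k\le n_a$. A union bound over a grid of $O(n_a^2)$ points therefore bounds the sum by $1/4$ on all of $[-R_a,R_a]$.

Thus (11) is at most $1/2$ in absolute value on this interval, and $i$ is flat. The total failure probability is at most $Cn_a^2e^{-c\lambda_a^2}+4r/n_a^3$. Since $n_a\le e^{\lambda_a}$, this is at most $1/n_a$ when $\lambda_*$ is large. ∎

### B.3 Completing the Proof

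Let $\pi$ be the posterior at the root, and let $R=R_{k-1}$. Let $H$ be the set of $\theta$ such that $\log\pi$ oscillates by at most $1$ on $[\theta-R,\theta+R]$. On each such window, $\pi\le e/(2R)$. So an interval of length $R/10$ that meets $H$ has posterior mass at most $e/20$. By Lemma 4, every estimator satisfies
$$\mathbb P(|\hat t-t|\le R/20)\le\frac e{20}+\mathbb P(t\notin H)\le\frac e{20}+\frac1{n_{k-1}}\le\frac14 .$$
Together with (8), this proves the theorem for $D=1$.

For $D>1$, give the other coordinates truth zero and independent $\mathcal N(0,\eta^2)$ noise, with the same small $\eta$ for all workers. These coordinates carry no information. The most precise group has the same size as before, so the crowd is still $K$-spread. For small $\eta$, the benchmark $\mathrm E_{\mathcal{OC}}$ at most doubles. ∎

## Appendix C: Remaining Proofs

**Proof of Theorem 2(b).** Take the Gaussian crowd and the random truths $t_i$ of Appendix B. Use the truths $\frac12+\eta t_i$, clipped to $[\frac14,\frac34]$. Give a worker of Gaussian scale $L$ the parameter $w=(2\eta L)^{-2}-1$. For small $\eta$, this is a $K$-spread Dirichlet crowd, and $\mathrm E_{\mathcal{OC}}$ is multiplied by $\eta^2$.

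Let $\eta\to0$. By Stirling's formula and Scheffé's lemma, the conditional law of $(A_{ij}-\frac12)/\eta$ converges in total variation to $\mathcal N(t_i,L^2)$. The tree is finite and does not depend on $\eta$. Hence, for small $\eta$, every estimator exceeds the rescaled error bound with probability at least $2/3>\delta$. ∎

**Proof of Proposition 1.** Let each worker have variance $1$ or $\eta^2$, with equal probabilities. For $\eta<1$, this crowd is $(l/2)$-spread and $\mathrm E_{\mathcal{OC}}\le2\eta^2/l$. With probability at least $1-(lr)^k2^{1-l}\ge3/4$, every task in the tree has a child worker of variance $1$.

On this event, set $\eta=0$. By induction, almost surely all weights are positive and finite and all task errors are nonzero. Indeed, given the types and weights, each error is a nondegenerate Gaussian. With the underlying standard Gaussians held fixed, the final error is continuous in $\eta$ at $0$. It therefore has a nonzero limit as $\eta\to0$, while $\mathrm E_{\mathcal{OC}}\to0$. ∎
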